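# Truncated Variance Reduction: A Short Proof of the Unified Guarantee for Bayesian Optimization and Level-Set Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Bogunovic, Scarlett, Krause, and Cevher on truncated variance reduction (TruVaR), an algorithm for Bayesian optimization (BO) and level-set estimation (LSE) with pointwise costs and heteroscedastic noise. The original proof needs confidence bounds that hold in every round, which ties accuracy to running time and leads to an induction over epochs. We observe that each point needs only one confidence check per epoch, made at a stopping time. Accuracy and cost can then be treated separately, the first by a Gaussian tail bound and the second by a telescoping sum. The proof keeps the original constants, and shows that the confidence parameters need not depend on the costs or the elapsed time.

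## 1 Introduction

In Bayesian optimization (BO), an unknown function is modeled as a Gaussian process (GP) and queried at adaptively chosen points in order to locate its maximum. Level-set estimation (LSE) uses the same model to decide which points have values above a given threshold.

Bogunovic, Scarlett, Krause, and Cevher [1] handled both tasks with one algorithm, TruVaR. Their main result [1, Theorem 3.1] bounds the cost of reaching a prescribed accuracy when both the cost and the noise of a query depend on its location. In this paper, we prove that result from two short lemmas, neither of which depends on the other.

### 1.1 Previous Work

TruVaR follows earlier methods for LSE [2] and BO [3] that discard points using confidence bounds. Its analysis in [1] has three parts.

1. A lemma of Srinivas et al. [4] supplies confidence bounds for all points and all rounds $t$, provided that the confidence parameter grows like $\log t$.
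2. Each round is viewed as the first greedy step of its own submodular covering problem. This uses the closure of submodularity under truncation, a lemma of Krause and Guestrin [5], and a comparison between the optima of successive problems.
3. An induction over epochs resolves a mutual dependence. The confidence parameter of an epoch is large enough only if the epoch ends early enough, while the cost bound for an epoch needs the earlier confidence bounds to be valid.

Ewald et al. [6] recently extended TruVaR to implicit thresholds. Their analysis follows [1] and rests on the same union bound over rounds. We know of no other proof of the theorem.

We draw on two classical ideas. The first is that a Bayesian posterior remains valid at a stopping time [7]. Wilson [8] and Ishibashi et al. [9] use posterior probabilities to decide when to stop an entire BO or LSE run. The second is the analysis of greedy covering [10, 11], which we apply to the excess variance introduced in [1].

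The theorem assumes that variance reduction is submodular. This holds under certain conditions [12] but not in general [13], a limitation recently stressed by Takeno [14]. Approximate forms of submodularity for variance reduction are studied in [13, 15].

### 1.2 Contributions

Our main step is to attach a stopping time to each point and epoch: the round in which the point is removed or, if it survives, the round in which the epoch closes. Two one-sided confidence bounds at that time are all that is needed. Their failure probability does not depend on how long the epoch lasts. This removes the union bound over rounds, the conversion of costs into running times, and the induction. To our knowledge, this observation is new in the analysis of TruVaR.

The cost bound is the usual greedy argument, and here we claim only a shorter route. We compare all queries of an epoch with one fixed design and handle the truncation point by point. No auxiliary covering problems or results on submodular optimization are needed.

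The complete proof is in Appendix B. It also gives the theorem under a weaker condition on the confidence parameters, which can be met by an explicit formula.

The statement printed in [1] fails in three boundary cases, as shown in Appendix A. We settle them by conventions (C1)–(C3) below. These change nothing when the confidence parameters are non-decreasing, the slack $\bar\delta$ is at most one, and the budget includes at least one epoch.

## 2 Problem Setup and Algorithm

**Setup:** Let $D$ be finite, and let $f$ be a zero-mean GP on $D$ with kernel $k$, where $k(x,x)=1$. In round $t$ we query $x_t\in D$, pay $c(x_t)>0$, and observe $y_t=f(x_t)+z_t$ with fresh noise $z_t\sim N(0,\sigma^2(x_t))$. The smallest and largest costs are $c_{\min}$ and $c_{\max}$.

We write $\mu_t(x)$ and $\sigma_t^2(x)$ for the posterior mean and variance of $f(x)$ after $t$ observations. A *design* $S$ is a finite list of points, in which repetitions count as distinct elements. Its cost is $c(S)=\sum_{s\in S}c(s)$, and $\sigma^2_{t|S}(x)$ is the posterior variance after additionally querying $S$.

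We use two standard facts about Gaussian conditioning [16].

- The posterior variance depends only on the query locations, and adding queries never increases it.
- If each query is determined by the earlier observations, then given the first $t$ observations, $f(x)$ has law $N(\mu_t(x),\sigma_t^2(x))$.

The standard normal density satisfies $\phi(a+v)\le e^{-a^2/2}\phi(v)$ for $a,v\ge0$. Integrating over $v\ge 0$ gives, for $\beta>0$ and either sign,

$$
\mathbb P\Big[\pm\big(f(x)-\mu_t(x)\big)>\beta^{1/2}\sigma_t(x)\;\Big|\;y_1,\dots,y_t\Big]\le\tfrac12e^{-\beta/2}. \tag{1}
$$

**TruVaR algorithm:** The inputs are fixed numbers $\bar\delta>0$, $r\in(0,1)$, $\eta_{(1)}>0$, and $\beta_{(i)}>0$ for $i\ge1$, together with a threshold $h$ for LSE. Epoch $i$ has the target $\eta_{(i)}=r^{i-1}\eta_{(1)}$. The algorithm maintains a set $M$ of candidates and, for LSE, sets $H$ and $L$ of points declared high and low. Their values at the end of round $t$ are $M_t,H_t,L_t$. Ties are broken by a fixed order on $D$.

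> **Algorithm 1 (TruVaR).** Start with $i=1$, $M=D$, and $H=L=\emptyset$. For $t=1,2,\dots$:
>
> 1. Query a point $x_t$ maximizing $g_t(s)/c(s)$ over $s\in D$, where
> $$g_t(s)=\sum_{x\in M_{t-1}}\Big(\max\{\beta_{(i)}\sigma_{t-1}^2(x),\eta_{(i)}^2\}-\max\{\beta_{(i)}\sigma_{t-1|s}^2(x),\eta_{(i)}^2\}\Big). \tag{2}$$
> 2. Observe $y_t$ and perform an update (Algorithm 2).
> 3. While $\beta_{(i)}^{1/2}\sigma_t(x)\le(1+\bar\delta)\eta_{(i)}$ for all $x\in M$, close epoch $i$ and increase $i$ by one.

> **Algorithm 2 (Update).**
>
> 1. Set $\ell=\mu_t-\beta_{(i)}^{1/2}\sigma_t$ and $u=\mu_t+\beta_{(i)}^{1/2}\sigma_t$.
> 2. Set $\lambda=\max_{x\in M}\ell(x)$ for BO, and $\lambda=h$ for LSE.
> 3. Remove from $M$ each $x$ with $\lambda\notin[\ell(x),u(x)]$. For LSE, put it in $H$ if $\ell(x)>h$, and in $L$ if $u(x)<h$.

For BO, $\ell(x)\le\lambda$ holds throughout $M$, so $x$ is kept exactly when $u(x)\ge\max_M\ell$, as in [1]. If $M$ becomes empty, all remaining epochs close and the output is final.

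The loop in step 3 of Algorithm 1 can close an epoch that contains no query. We adopt the following convention.

**(C1)** An epoch with no query performs one update before it closes.

If the $\beta_{(i)}$ are non-decreasing, this update removes nothing, and the algorithm is exactly that of [1] (see Appendix A).

## 3 Theoretical Bounds

We use the notion of accuracy from [1], which lets one statement cover both problems. The proofs follow in the supplementary material.

**Definition 3.1.** The output after round $t$ is *$\epsilon$-accurate* if the following holds.

- For BO, $M_t$ contains every maximizer of $f$, and $f(x)\ge\max f-\epsilon$ for all $x\in M_t$.
- For LSE, $f>h$ on $H_t$, $f<h$ on $L_t$, and $|f-h|\le\epsilon/2$ on $M_t$.

The *cumulative cost* after round $t$ is $c(x_1)+\dots+c(x_t)$.

### 3.1 General Result

**Preliminary definitions:** Let $\overline M_{(0)}=D$, and for $i\ge1$ let

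$$
\overline M_{(i)}=\begin{cases}\{x: f(x)\ge\max f-4(1+\bar\delta)\eta_{(i)}\}&\text{(BO)},\\[2pt] \{x:|f(x)-h|\le2(1+\bar\delta)\eta_{(i)}\}&\text{(LSE)}.\end{cases} \tag{3}
$$

For $\xi>0$ and $A\subseteq D$, define

$$
C^*(\xi,A)=\min\{c(S):\sigma_{0|S}(x)\le\xi\text{ for all }x\in A\}. \tag{4}
$$

The minimum exists because repeated queries drive every variance to zero, and only finitely many designs cost less than a given amount.

Two further conventions concern the budget.

**(C2)** The logarithm in (6) is $\log_+=\max\{\log,0\}$. This makes no difference when $\bar\delta\le1$.

**(C3)** We set $\eta_{(0)}=\infty$, so that the sum in (8) includes the first epoch.

**Main result:** The assumption on the kernel is that of [1].

**Assumption 3.1.** For every sequence of queries $x_1,\dots,x_t$ and every $x\in D$, the function $\psi_{t,x}(S)=\sigma_t^2(x)-\sigma_{t|S}^2(x)$ is submodular. That is, the increase obtained by adding a point to $S$ does not grow when $S$ is enlarged.

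Adding the points of $S$ one at a time gives the only consequence that we use:

$$
\psi_{t,x}(S)\le\sum_{s\in S}\psi_{t,x}(s). \tag{5}
$$

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\epsilon>0$ and $\delta\in(0,1)$. Suppose that the numbers $C_{(i)}$ and $\beta_{(i)}$ satisfy, for all $i\ge1$,*

$$
C_{(i)}\ge C^*\bigg(\frac{\eta_{(i)}}{\beta_{(i)}^{1/2}},\overline M_{(i-1)}\bigg)\log_+\frac{|\overline M_{(i-1)}|\,\beta_{(i)}}{\bar\delta^2\eta_{(i)}^2}+c_{\max}, \tag{6}
$$

$$
\beta_{(i)}\ge2\log\frac{|D|\big(\sum_{i'\le i}C_{(i')}\big)^2\pi^2}{6\delta c_{\min}^2}. \tag{7}
$$

*Then, with probability at least $1-\delta$, the output of TruVaR is $\epsilon$-accurate by the time the cumulative cost reaches*

$$
C_\epsilon=\sum_{i\,:\,4(1+\bar\delta)\eta_{(i-1)}>\epsilon}C_{(i)}, \tag{8}
$$

*and it remains so afterwards. The same conclusion holds if (7) is replaced by the weaker condition*

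$$
|D|\sum_{i\ge1}e^{-\beta_{(i)}/2}\le\delta. \tag{9}
$$

The first assertion is Theorem 3.1 of [1]. The sets $\overline M_{(i)}$ depend on $f$, and we allow the $C_{(i)}$ to depend on $f$ as well. The proof produces one event of probability at least $1-\delta$ on which the conclusion holds for every $\epsilon$ and every sequence satisfying (6).

### 3.2 Results for Specific Settings

**Explicit confidence parameters:** Conditions (6) and (7) must be solved jointly, since each refers to the other. Condition (9) can be met directly.

**Corollary 3.1.** *Let Assumption 3.1 hold, set $\beta_{(i)}=2\log\frac{\pi^2|D|i^2}{6\delta}$, and define $C_{(i)}$ by equality in (6). With probability at least $1-\delta$, for every $\epsilon>0$, the output is $\epsilon$-accurate by the time the cumulative cost reaches $C_\epsilon$.*

This choice does not involve the kernel, the noise, or the costs. For fixed $r$, $\eta_{(1)}$, and $\bar\delta$, the sum (8) has $O(\log\frac1\epsilon)$ terms as $\epsilon\to0$. The parameters entering it are therefore $O(\log\frac{|D|}{\delta}+\log\log\frac1\epsilon)$.

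**General kernels:** Since submodularity enters only through (5), an approximate version in the spirit of [13, 15] can be substituted.

**Corollary 3.2.** *Suppose that all noise variances are positive, and let $\kappa=1+1/\min_x\sigma^2(x)$. Then Theorem 3.1 holds without Assumption 3.1 if $C^*$ is replaced by $\kappa C^*$ in (6).*

## 4 Conclusion

The guarantee for TruVaR follows from two separate facts.

- **Accuracy does not depend on the query rule:** One confidence check per point and epoch suffices, however long the epochs last. This step uses the theorem's hypothesis that $f$ is drawn from the prior, and does not apply to a fixed, non-random $f$.
- **The cost of an epoch has a deterministic bound:** Given the candidates at its start, every query except the last is paid for by a decrease in the logarithm of the excess variance.

---

# Supplementary Material

## A Further Details of the Conventions

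This appendix is not used in the proofs. It shows when the conventions have no effect, and that none of them can simply be dropped.

**When they have no effect:**

- For (C1), suppose that the $\beta_{(i)}$ are non-decreasing. After an update, all surviving intervals contain a common value $\lambda$. A further update in the same round only widens them, so they still contain that value, and neither rule removes a point.
- For (C2), suppose that $\bar\delta\le1$ and that the argument of the logarithm in (6) is below one. Then $\overline M_{(i-1)}$ is empty or $\eta_{(i)}^2>\beta_{(i)}$, and in both cases the factor $C^*$ is zero.
- For (C3), the alternative value $\eta_{(0)}=\eta_{(1)}/r$ gives the same sum (8) unless it makes that sum empty.

**Why they are needed:** Consider LSE on $D=\{x\}$ with unit noise variance, unit cost, $h=1000$, and $\delta=\frac12$. Here $\sigma_t^2(x)=1/(1+t)$, so $C^*(\xi,D)\le\xi^{-2}$. By Chebyshev's inequality, with probability at least $0.97$, each of $f(x)$, $\mu_1(x)$, and $\mu_2(x)$ lies in $[-10,10]$. On this event, an output with $x\in M$ is not $\epsilon$-accurate for any $\epsilon\le100$.

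It suffices to specify the first few epochs. For each later epoch, let $C_{(i)}$ be the right-hand side of (6) with $D$ in place of $\overline M_{(i-1)}$. This is $O(\beta_{(i)}\log\beta_{(i)})$, so (7) holds for all sufficiently large $\beta_{(i)}$.

- *Without (C1):* Take $\bar\delta=1$, $\eta_{(1)}=10^6$, $r=10^{-5}$, $\beta_{(1)}=10^{12}$, $\beta_{(2)}=100$, $\beta_{(3)}\ge10^{12}$, and $\epsilon=80$. The factor $C^*$ vanishes for $i=1,2$, so $C_{(1)}=C_{(2)}=1$ satisfies (6)–(7), and $C_\epsilon=2$. Epochs 1 and 2 both close in round 1, and $\beta_{(2)}$ is never used in an update. The intervals in rounds 1 and 2 have radius at least $10^6/\sqrt3$, so $x\in M_2$ on the above event.
- *Without (C2):* Take $\bar\delta=20$, $\eta_{(1)}=1$, $\beta_{(1)}=100$, and $\epsilon=84$. For $i=1$, the right-hand side of (6) becomes $1-99\log4$. Thus $C_\epsilon=C_{(1)}=-1$ is allowed, and no query is made.
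- *Without (C3):* Take $\bar\delta=\eta_{(1)}=1$, $r=\frac12$, $\eta_{(0)}=2$, and $\epsilon=80$. The sum (8) is empty, and again no query is made.

## B Proof of General Result (Theorem 3.1)

**Lemma B.1 (Accuracy).** *If (9) holds, then with probability at least $1-\delta$:*

*(a) no maximizer is ever removed (BO), and every point put in $H$ or $L$ is classified correctly (LSE);*

*(b) whenever an epoch $i$ closes, $M\subseteq\overline M_{(i)}$.*

*Proof.* Fix a point $x$ and an epoch $i$. Say that an update of epoch $i$ *decides* $x$ if it removes $x$, or if it keeps $x$ and the epoch then closes. At most one update does so. Let $\tau$ be its round, with $\tau=\infty$ if there is none.

Set $x'=x$, unless $x$ is removed in BO, in which case let $x'$ be the point attaining $\ell(x')=\lambda$. Call $(x,i)$ *bad* if $\tau<\infty$ and the deciding update violates one of

$$
f(x)\le u(x),\qquad f(x')\ge\ell(x'). \tag{10}
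$$

The event $\{\tau=t\}$, and the point $x'$ on that event, are determined by $y_1,\dots,y_t$. Applying (1) to each of the two inequalities therefore gives

$$
\mathbb P[(x,i)\text{ is bad}]\le\sum_{t\ge1}\mathbb P[\tau=t]\,e^{-\beta_{(i)}/2}\le e^{-\beta_{(i)}/2}.
$$

By (9), with probability at least $1-\delta$ no pair is bad. Suppose that this is the case.

(a) A point removed in BO satisfies $f(x)\le u(x)<\ell(x')\le f(x')$, so it is not a maximizer. A point removed in LSE has $f(x)\in[\ell(x),u(x)]$, so it is classified correctly.

(b) When epoch $i$ closes, the interval $[\ell(x),u(x)]$ of each $x\in M$ contains both $f(x)$ and $\lambda$, and has length at most $2(1+\bar\delta)\eta_{(i)}$. Hence $|f-\lambda|\le2(1+\bar\delta)\eta_{(i)}$ on $M$. For LSE this is the claim. For BO the claim follows from the triangle inequality, since $M$ contains a maximizer by (a). ∎

**Lemma B.2 (Cost).** *Under Assumption 3.1, in any run in which epoch $i$ starts with $M\subseteq A$, the epoch closes after spending at most*

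$$
C^*\bigg(\frac{\eta_{(i)}}{\beta_{(i)}^{1/2}},A\bigg)\log_+\frac{|A|\,\beta_{(i)}}{\bar\delta^2\eta_{(i)}^2}+c_{\max}.
$$

*Proof.* Write $\beta=\beta_{(i)}$ and $\eta=\eta_{(i)}$, and fix a design $S$ attaining $C^*=C^*(\eta/\beta^{1/2},A)$. Define the excess variances

$$
e_t(x)=\max\{\beta\sigma_t^2(x)-\eta^2,0\},\qquad E_t=\sum_{x\in M_t}e_t(x).
$$

Let $x_t$ be a query of the epoch. The summand of $g_t(s)$ in (2) equals $\min\{e_{t-1}(x),\beta\psi_{t-1,x}(s)\}$. For $x\in M_{t-1}\subseteq A$ we have $\beta\sigma_{t-1|S}^2(x)\le\beta\sigma_{0|S}^2(x)\le\eta^2$, so (5) gives

$$
e_{t-1}(x)\le\beta\psi_{t-1,x}(S)\le\sum_{s\in S}\beta\psi_{t-1,x}(s). \tag{11}
$$

The last sum remains at least $e_{t-1}(x)$ when each term is capped at $e_{t-1}(x)$, because either no term changes or one capped term already equals $e_{t-1}(x)$. Summing the capped inequality over $x\in M_{t-1}$, then using the choice of $x_t$, and then $M_t\subseteq M_{t-1}$, we obtain

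$$
E_{t-1}\le\sum_{s\in S}g_t(s)\le C^*\,\frac{g_t(x_t)}{c(x_t)}\le C^*\,\frac{E_{t-1}-E_t}{c(x_t)}. \tag{12}
$$

If the epoch does not close in round $t$, then some $x\in M_t$ has $\beta\sigma_t^2(x)>(1+\bar\delta)^2\eta^2$. In that case $E_{t-1}\ge E_t>\bar\delta^2\eta^2$, and (12) yields

$$
c(x_t)\le C^*\Big(1-\frac{E_t}{E_{t-1}}\Big)\le C^*\log\frac{E_{t-1}}{E_t}.
$$

These bounds telescope, starting from an excess of at most $|A|\beta$. The queries that do not close the epoch thus cost at most $C^*\log_+\frac{|A|\beta}{\bar\delta^2\eta^2}$ in total. Since $c_{\min}>0$, there are finitely many of them. The closing query, if there is one, costs at most $c_{\max}$. ∎

**Proof of Theorem 3.1.** By (6), each $C_{(i)}$ is at least $c_{\min}$. Hence (7) gives $|D|e^{-\beta_{(i)}/2}\le6\delta/(\pi^2i^2)$, and summing over $i$ gives (9). It therefore suffices to assume (6) and (9).

Every epoch closes, by Lemma B.2 with $A=D$. On the event of Lemma B.1, epoch $i$ starts with $M\subseteq\overline M_{(i-1)}$, so by Lemma B.2 it costs at most $C_{(i)}$.

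Let $m\ge1$ be the first index with $4(1+\bar\delta)\eta_{(m)}\le\epsilon$. Epoch $m$ closes at cumulative cost at most $C_{(1)}+\dots+C_{(m)}=C_\epsilon$. From then on $M\subseteq\overline M_{(m)}$, which together with Lemma B.1(a) gives $\epsilon$-accuracy. ∎

## C Proofs for Specific Settings (Corollaries 3.1 and 3.2)

**Proof of Corollary 3.1.** The stated $\beta_{(i)}$ satisfy (9) with equality, and the event of Lemma B.1 does not depend on $\epsilon$. ∎

**Proof of Corollary 3.2.** Fix $t$, $x$, and $S$. Let $v_s$ be the posterior covariance of $f(x)$ and $f(s)$ after round $t$. Let $K$ be the posterior covariance matrix of $(f(s))_{s\in S}$, and let $\Sigma=\mathrm{diag}(\sigma^2(s))_{s\in S}$. Gaussian conditioning, $K\succeq0$, and $\sigma_t^2\le1$ give

$$
\psi_{t,x}(S)=v^T(K+\Sigma)^{-1}v\le\sum_{s\in S}\frac{v_s^2}{\sigma^2(s)}\le\kappa\sum_{s\in S}\frac{v_s^2}{\sigma^2(s)+\sigma_t^2(s)}=\kappa\sum_{s\in S}\psi_{t,x}(s).
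$$

Use this in place of (5) in (11). Since $\kappa\ge1$, the capping argument gives $E_{t-1}\le\kappa\sum_{s\in S}g_t(s)$. Thus (12) holds with $\kappa C^*$ in place of $C^*$, and the rest of Appendix B is unchanged. ∎
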